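# STRICTLY IMPROVING k RETURNS IN A SMOOTH POLICY FAMILY TAKES Θ(√n + k) PARAMETERS, FOR ANY NUMBER OF ACTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. It has been argued that improving an exploratory performance measure, without sacrificing the true return, requires nonparametric policies. We determine how many parameters simultaneous improvement needs. Fix a smooth family of policies on $n$ states and $m\ge2$ actions. We ask that in every discounted MDP, for any $k\le n$ start distributions and from every parameter, some path strictly increases each of the $k$ returns that is suboptimal and approaches optimal value. The least number of parameters is $\Theta(\sqrt n+k)$, with constants independent of $m$. If the improvement must show in the first two derivatives, it is $\Theta(\sqrt{nm}+k)$, and a real-analytic family attains this. The results concern the existence of improving paths. They give no sample bound and no guarantee for gradient ascent.

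## 1. INTRODUCTION

The return $\eta$ from the true start distribution barely responds to improvements at rarely visited states. The manuscript *Incremental Reinforcement Learning* [1] therefore proposes to improve the return $\omega$ from an exploratory start distribution, an idea published in [2]. It also asks that $\eta$ not suffer along the way, and its section 6 argues that this calls for nonparametric function approximation. That section stops before stating a theorem. We ask how far the claim is true.

A simple count supports it. Suppose that every state loops to itself, so that $\omega$ is linear in the policy. With fewer than $n(m-1)$ parameters, some reward is orthogonal to every direction in which the family can move, and the gradient vanishes at a bad policy.

But a vanishing gradient need not be a trap. Take one state, place its actions at distinct points $\xi_a$ of the unit circle, and let $\pi(a)\propto e^{\xi_a\cdot\theta}$. A move by $\zeta$ is an improvement exactly when
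$$U(\zeta)=\sum_a\pi(a)A(a)e^{\xi_a\cdot\zeta}>0,$$
where $A$ is the advantage. Since $U(0)=0$ and $\Delta U=U$, the leading Taylor term of $U$ is harmonic and takes both signs. So two parameters avoid suboptimal local maxima for any number of actions. The difficulty is to share parameters among states, which interact through the dynamics, while raising several returns together.

For $k$ start distributions we obtain the following counts. The pair $(\eta,\omega)$ is the case $k=2$.

| Improvement must be visible in | Parameters needed |
|---|---|
| the first derivative | exactly $n(m-1)$ |
| the first two derivatives | $\Theta(\sqrt{nm}+k)$ |
| no restriction | $\Theta(\sqrt n+k)$ |

The first row is the elementary count above. The other two are the contribution. Each additional start distribution costs a constant number of parameters, and in the last row the actions cost nothing.

Earlier guarantees for small policy classes assume that the class fits the MDP, through approximation error [3], closure under policy improvement [4], or an ordering condition [5]. Zeng, Doan and Romberg [6] need no such fit and show that the superlevel sets of one return are connected, but their networks have width at least $2n$. Levin, Kileel and Boumal [7] characterize the parameterizations that create no new local optima. Theirs map onto the whole search space, which here takes $n(m-1)$ parameters. Our counting of second derivatives follows Kuiper's bound for tight immersions [8], and our use of paths along coordinate edges was suggested by Banchoff's polyhedral surfaces [9].

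- In section 2, we define the problem and state the main theorem.
- In section 3, we prove the lower bounds.
- In section 4, we collect tools for improving several returns at once.
- In section 5, we construct a smooth family with $O(\sqrt n+k)$ parameters.
- In section 6, we construct an analytic family with $O(\sqrt{nm}+k)$ parameters.
- In section 7, we return to the need for nonparametric methods.

## 2. Preliminaries

An MDP has $n$ states, $m\ge2$ actions at each state, rewards in $[0,1]$, and a discount factor $\gamma\in(0,1)$. As in [1], the values $J_\pi$ and $Q_\pi$ are normalized by $1-\gamma$, and $A_\pi=Q_\pi-J_\pi$. Stars denote optimal quantities.

The *return* from a start distribution $\mu$ is $\eta_\mu(\pi)=E_\mu J_\pi(s)$. A state-action start distribution, as used in [1], gives a constant plus $\gamma$ times such a return, so it is covered as well.

Let $\rho_\pi$ be the normalized discounted state distribution from $\mu$, and let $\nu_\pi(s,a)=\rho_\pi(s)\pi(a|s)$. The performance difference identity [2] is
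$$\eta_\mu(\pi')-\eta_\mu(\pi)=\frac1{1-\gamma}\sum_{s,a}\nu_{\pi'}(s,a)A_\pi(s,a).\tag{2.1}$$

For logits $x\in\mathbb R^{nm}$, let $\pi_x(a|s)\propto e^{x_{sa}}$. The gradient of $\eta_\mu(\pi_x)$ has entries
$$g_{sa}=\nu(s,a)A(s,a)/(1-\gamma).\tag{2.2}$$

A *family with $d$ parameters* is a $C^\infty$ map $\theta\mapsto\pi_\theta$ on a connected open subset of $\mathbb R^d$. It is chosen before the MDP and the start distributions.

**Definition 2.1.** A family is *$k$-improvable* if for every MDP, all $\mu_1,\dots,\mu_k$ and every $\theta_0$, there is a continuous path $\theta(t)$, $t\ge0$, from $\theta_0$ such that:

1. no return $\eta_{\mu_i}$ ever decreases, and each increases strictly while it is suboptimal;
2. $J_{\pi_{\theta(t)}}\to J^*$ at every state.

Improvement is *visible at order $j$* if, in addition, from every $\theta_0$ there is a smooth curve along which the first nonzero derivative of each suboptimal return is positive and has order at most $j$.

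**Theorem 2.2.** *Let $1\le k\le n$ and $m\ge2$. The least number $d^*$ of parameters of a $k$-improvable family satisfies*
$$\max\{\sqrt{2n}-2,\;k\}\;\le\;d^*\;\le\;7\sqrt n+52k.$$

The two bounds follow from theorems 3.1 and 5.4. Norms are Euclidean. Constants denoted by $C$ and $\kappa$ are positive and may depend on $n,m,k$, but never on the MDP or the parameter.

## 3. What is Wrong with Few Parameters?

**Theorem 3.1.** *(Traps) Consider a family with $d$ parameters, and let $D=d(d+3)/2$.*

*(a) If $D<n-1$, there are a parameter $\theta_0$ and an MDP in which the return from the uniform start has a local maximum at $\theta_0$, at least $(n-1-D)/(16n)$ below optimal.*

*(b) If $d<k\le n$, there are a parameter $\theta_0$, an MDP and $k$ start states such that no nearby parameter raises one return without lowering another. One of the returns is at least $1/2$ below optimal.*

*If the family is real-analytic, almost every $\theta_0$ will do, and every path from $\theta_0$ on which none of these returns decreases keeps them all constant.*

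*Proof.* Let $p_s(\theta)=\pi_\theta(1|s)$, and write $p_T=(p_s)_{s\in T}$ for a set $T$ of states. Choose $\theta_0$ in the dense open set on which every $p_T$ has locally constant rank.

Given $T$, take an affine slice through $\theta_0$ complementary to $\ker Dp_T(\theta_0)$. By the constant rank theorem, every parameter near $\theta_0$ has the same $p_T$ as a nearby point of the slice. In both parts the returns will depend only on $p_T$, and we will show on the slice that
$$\text{near }\theta_0,\text{ if no return is lower than at }\theta_0,\text{ then }p_T(\theta)=p_T(\theta_0).\tag{3.1}$$

(a) Consider the vectors $c\in[-1,1]^{n-1}$ for which $\sum_sc_sp_s$ has zero gradient and Hessian at $\theta_0$. These are $D$ linear conditions, so an extreme point $c$ has at least $n-1-D$ entries equal to $\pm1$. Let $T$ be its support. At $s\in T$, call action 1 *good* if $c_s>0$, and call the other actions good if $c_s<0$. Let $q_s$ be the probability of a good action.

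Take $\gamma=1/2$. State $n$ and the other states outside $T$ are absorbing, with zero reward. At $s\in T$, a good action pays $r_s=|c_s|(1+q_s(\theta_0))^2/4$ and leads to state $n$. Any other action pays nothing and stays at $s$. Then
$$J(s)=r_sq_s/(1+q_s).$$
As a function of $p_s$, this has derivative $c_s/4$ at $\theta_0$ and a negative second derivative $J''_s$. By the choice of $c$, the return has zero gradient and Hessian $\frac1n\sum_{s\in T}J_s''\,\nabla p_s\nabla p_s^\top$. This is negative definite on the slice, which gives (3.1).

The loss at $s$ is $|c_s|(1-q_s^2)/8\ge|c_s|(1-q_s)/8$. Replacing $c$ by $-c$ exchanges $q_s$ and $1-q_s$, so one of the two signs gives the stated gap.

(b) Choose $c\ne0$ with $\sum_{s\le k}c_s\nabla p_s(\theta_0)=0$, and define $T$ and $q_s$ as above. Choose the sign of $c$ so that some $q_s(\theta_0)\le1/2$. Let every state loop to itself, with reward 1 for good actions and 0 otherwise. The start states are $1,\dots,k$, and $J(s)=q_s$ on $T$.

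For a small displacement $v$ in the slice, the change $\Delta q$ satisfies $|\Delta q|\ge\text{const}\cdot|v|$ and $\sum_{T}|c_s|\Delta q_s=O(|v|^2)$. If every $\Delta q_s\ge0$, these force $v=0$. This gives (3.1).

Now let the family be analytic, and let $r_T$ be the maximal rank of $p_T$. The points of lower rank form a null set. By Sard's theorem [10, 3.4.3], their image has zero $r_T$-dimensional Hausdorff measure. So for almost every $\theta_0$ and every $T$, the map $p_T$ has rank $r_T$ on its whole fiber through $\theta_0$.

Let $Z$ be the connected component of $\theta_0$ in that fiber. Near each point of $Z$, the image of $p_T$ is a germ of a manifold at $p_T(\theta_0)$. This germ is locally constant along $Z$, hence constant. Thus (3.1) holds near every point of $Z$, and a path on which no return decreases cannot leave $Z$. □

Asking to see the improvement in a few derivatives brings the number of actions into the bound.

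**Theorem 3.2.** *(Hidden improvement) Let $N=n(m-1)$ and $D=\binom{d+j}{j}-1$. If $D<N$, then for every $\theta_0$ there is an MDP in which the return from the uniform start has all derivatives of orders $1,\dots,j$ equal to zero at $\theta_0$, and is at least $(1-D/N)/4$ below optimal.*

*Proof.* Consider the arrays with $c_{sa}\in[-1,1]$ and $c_{sm}=0$ for which these derivatives of $\sum c_{sa}\pi_\theta(a|s)$ vanish. An extreme point has at least $N-D$ entries equal to $\pm1$, in at least $n(1-D/N)$ different states. Let every state loop to itself, with rewards $(1\pm c_{sa})/2$. At each of those states the losses for the two signs add up to at least $1/2$. So one sign gives the claim. □

## 4. Improving Several Returns at Once

We first need bounds for table lookup that hold in all MDPs. Part (a) below is in the spirit of [11]. Part (b) is a form of the non-uniform smoothness of [12], with a constant free of $\gamma$ and $\mu$. Part (c) is a case of the line theorem of [13].

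**Lemma 4.1.** *Let $f(x)=\eta_\mu(\pi_x)$ and $\Lambda=4n\sqrt{nm}$.*

*(a) Each $\rho(s)$ and $\nu(s,a)$ is identically zero, or is positive with a logarithm that is $2\sqrt n$-Lipschitz in $x$. Also $|\nabla f|\le2\sqrt n$.*

*(b) $\|D^2f\|\le\Lambda|\nabla f|$.*

*(c) The sign of $A(s,a)$ does not depend on $x_{sa}$.*

*Proof.* The distribution $\rho$ is stationary for the chain that follows $\pi$ with probability $\gamma$ and otherwise restarts from $\mu$. This chain has one recurrent class. By the Markov chain tree theorem, $\rho(s)$ is proportional to the total weight of the spanning trees directed toward $s$, where the weight of a tree is the product of its transition probabilities.

Such a tree uses one transition from each state other than $s$. Expand these transitions over actions. We find that $\nu(s,a)$ is the probability of the event $\{s'=s,\ \sigma(s)=a\}$ under a law
$$\Pr(s',\sigma)\propto b_{s',\sigma}\exp\Big(\sum_tx_{t\sigma(t)}\Big).$$
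Here $\sigma$ ranges over deterministic policies, and $b_{s',\sigma}\ge0$ does not depend on $x$.

For a unit direction $u$, put $Y=\sum_tu_{t\sigma(t)}$, so that $|Y|\le\sqrt n$. The probability $P$ of any possible event has directional derivatives
$$P'/P=E[Y\mid\text{event}]-EY,\qquad P''/P=E[(Y-EY)^2\mid\text{event}]-\operatorname{Var}Y.$$
These are bounded in absolute value by $2\sqrt n$ and $4n$. Since $f$ is the mean reward under $\nu$, part (a) follows. By (2.1) and (2.2), $f''=\sum g_{sa}\nu''(s,a)/\nu(s,a)$, summed over pairs with $\nu>0$. This gives (b).

Changing $x_{sa}$ replaces $\pi(\cdot|s)$ by $(1-t)\pi(\cdot|s)+t\mathbf 1_a$, where $t$ has the sign of the change. By (2.1), $J(s)$ changes by a positive multiple of $tA_\pi(s,a)$. Exchanging the two policies proves (c). □

Part (b) and Grönwall's inequality give
$$|\nabla f(x')-\nabla f(x)|\le(e^{\Lambda|x'-x|}-1)\,|\nabla f(x)|.\tag{4.1}$$
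So a return is either constant, or has nonzero gradient and is suboptimal at every $x$.

Constant returns need no attention. If $A\equiv0$ for some policy, then all policies are optimal by (2.1). In both constructions we may therefore assume that $\max A>0$ at every $x$.

**Lemma 4.2.** *Let $x_{l+1}=x_l+\lambda_l\mathbf 1_{E_l}+y_l$, where $\inf\lambda_l>0$ and $\sum|y_l|<\infty$. Suppose that $E_l$ is always the set of all pairs with positive advantage at $x_l$, or always a single pair of largest advantage. Then $J\to J^*$ along any logits that stay within a bounded distance of $x_l$.*

*Proof.* By (2.1), raising the logits in $E_l$ lowers no value. The perturbations change the values by summable amounts. So the values converge, and $A_l\to A_\infty$.

Suppose that $\max A_\infty>0$. Under the first rule, a pair $(s,a)$ with $A_\infty>0$ is raised at every late step. Its probability stays bounded below, and the probabilities of actions at $s$ with $A_\infty<0$ tend to zero. Under the second rule, only pairs with $A_\infty>0$ are raised at late steps, so at some state $s$ the policy concentrates on them. Both cases contradict $\sum_a\pi_l(a|s)A_l(s,a)=0$.

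Hence $A_\infty\le0$, and the limiting value is $J^*$ by the Bellman inequality. The same identity now shows that actions with $A^*<0$ have probabilities tending to zero. A bounded change of logits preserves this, and (2.1) finishes the proof. □

The next lemma turns positive curvature of mixtures into joint improvement. It is related to index conditions in control theory [14, chapter 20] and to the maximum principle for $q$-plurisubharmonic functions [15].

**Lemma 4.3.** *Let $h_1,\dots,h_K$ be smooth on a closed ball centered at $0$, with $h_i(0)=0$. Suppose that at every point, every combination of the $h_i$ with positive weights has a Hessian that is positive definite on some $K$-dimensional subspace. Then all $h_i\ge0$ at some boundary point.*

*Proof.* For $T>0$, let $\Psi=\log\sum_ie^{-Th_i}$ and $\lambda_i=e^{-Th_i-\Psi}$. Then
$$D^2\Psi(w,w)=-T\sum_i\lambda_iD^2h_i(w,w)+T^2\operatorname{Var}_\lambda(Dh_i\,w).$$
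The variance vanishes on a subspace of codimension at most $K-1$. So $\Psi$ has a direction of negative curvature at every point, and attains its minimum on the boundary. There $\Psi\le\Psi(0)=\log K$, and so every $h_i\ge-(\log K)/T$. Let $T\to\infty$ and take a limit point. □

The curvature will come from the following map, which is constructed in the appendix.

**Lemma 4.4.** *(Saddle map) Let $N,r\ge1$ and $d=2\lceil\sqrt N\rceil+4r$. There are a real-analytic $F:\mathbb R^d\to\mathbb R^N$ and constants $C,\kappa$ with the following property. Every $\theta$ is the center of an analytic chart $\{|v|\le1\}$ on which:*

*(a) the first three derivatives of $F$ are bounded by $C$;*

*(b) for each $c\in\mathbb R^N$, we have $c\cdot D^2F(w,w)\ge\kappa|c||w|^2$ for all $w$ in some $r$-dimensional subspace.*

Multiplying $F$ by a small $\delta$ scales this curvature by $\delta$, but scales the curvature due to the MDP by $\delta^2$. Both constructions rest on this difference.

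## 5. Why Don't the Actions Count?

We give each state one complex coordinate, as in the introduction, and drive these $n$ coordinates with $O(\sqrt n+k)$ parameters.

### 5.1. The family.

The saddle map works when the gradient in these coordinates is not too small. For the remaining cases we need special linear forms, also constructed in the appendix. Write $\sigma_j$ for the $j$th largest singular value, and $|b|_{(j)}$ for the $j$th largest modulus of an entry of $b$, taken to be zero if $j>n$.

**Lemma 5.1.** *Let $q=\lceil\sqrt n\rceil+4k$. There are linear forms $L_1,\dots,L_n$ on $\mathbb C^{2q}$, any $3k$ or fewer of them independent, such that for all $b\in\mathbb C^n$ the matrix $M(b)=\sum_sb_sL_sL_s^\top$ satisfies*
$$\operatorname{rank}M(b)\ge\min\{|\operatorname{supp}b|,\,2k\},\qquad\sigma_k(M(b))\ge\kappa|b|_{(3k)}.$$

Take $F$ from lemma 4.4 with $r=7k$ and values in $\mathbb R^{2n}=\mathbb C^n$. Let $\xi_1,\dots,\xi_m$ be distinct complex numbers of modulus one. The logits are
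$$x_{sa}=\operatorname{Re}(\bar\xi_az_s)+o_{sa},\qquad z_s=\delta F_s(\theta)+L_s(y).\tag{5.1}$$
Here $\delta$ is a small constant. The offset $o$ depends on two further parameters and is defined in section 5.3. The number of real parameters is
$$(2\lceil\sqrt{2n}\rceil+28k)+4q+2\;\le\;7\sqrt n+52k.$$

### 5.2. There are no traps.

Fix an arbitrary offset, and regard the returns as functions $f_i(z)$. Fix a point $z$, with policy $\pi$ and advantages $A$. By (2.1),
$$f_i(z+\zeta)-f_i(z)=\sum_sw_{is}(\zeta)\,U_s(\zeta_s),\qquad U_s(\zeta_s)=\sum_a\pi(a|s)A(s,a)e^{\operatorname{Re}(\bar\xi_a\zeta_s)}.\tag{5.2}$$
The weight $w_{is}$ is the new discounted probability of $s$ from $\mu_i$, divided by $(1-\gamma)\sum_a\pi(a|s)e^{\operatorname{Re}(\bar\xi_a\zeta_s)}$. By lemma 4.1, it is identically zero or satisfies $|\nabla\log w_{is}|\le C$.

Two facts matter. The functions $U_s$ are the same for every start distribution. Also $U_s(0)=0$ and $\Delta U_s=U_s$, so the quadratic Taylor term of $U_s$ is harmonic, and so is its lowest nonzero Taylor term.

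**Lemma 5.2.** *There are constants $\delta,\kappa'>0$ with the following property. Use coordinates $(v,y)$, where $v$ is any chart from lemma 4.4. At every point, and for all $\lambda_i\ge0$, the Hessian of $\sum_i\lambda_if_i$ is at least $\kappa'\max_i\lambda_i|\nabla_zf_i|$ times the identity on some $k$-dimensional subspace.*

*Proof.* Write $U_s=\operatorname{Re}(\alpha_s\zeta_s+\beta_s\zeta_s^2)+O(|\zeta_s|^3)$. Put $W_s=\sum_i\lambda_iw_{is}(0)$, $c_s=W_s\alpha_s$ and $b_s=W_s\beta_s$. To second order, the change in $\sum\lambda_if_i$ is
$$\operatorname{Re}\sum_s(c_s\zeta_s+b_s\zeta_s^2)+R(\zeta),\qquad|R(\zeta)|\le C|c||\zeta|^2.$$
The quadratic form $R$ comes from the first derivatives of the weights. All weights are nonnegative, so $|c|\ge\lambda_i|\nabla_zf_i|$ for each $i$.

If only $y$ moves, the quadratic term is $\operatorname{Re}(y^\top M(b)y)$ plus an error of at most $C_1|c||y|^2$. The eigenvalues of this real form are $\pm\sigma_j(M(b))$, by the Takagi factorization. So we are done if $\sigma_k(M(b))\ge(C_1+1)|c|$.

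Otherwise lemma 5.1 gives $|b_s|\le C_2|c|$ outside a set of fewer than $3k$ states. Move only $v$, in a direction $w$ with $DF_s\,w=0$ at those exceptional states. This imposes fewer than $6k$ real conditions, which leave at least $k$ dimensions of the subspace in lemma 4.4(b). There the second derivative is at least $(\kappa\delta-C_3\delta^2)|c||w|^2$. Take $\delta=\kappa/(2C_3)$. □

**Theorem 5.3.** *(No traps) For every MDP, all $\mu_1,\dots,\mu_k$, every fixed offset and every $(\theta,y)$, there is an analytic curve from $(\theta,y)$ along which every suboptimal return strictly increases.*

*Proof.* We show that for any set $I$ of suboptimal returns, every neighborhood of every point contains a point at which all of them are larger. The proof is by induction on $|I|$, the empty case being trivial. Center the coordinates $V=(v,y)$ at the given point.

*Case 1: some return in $I$, say $f_1$, has $\nabla_zf_1\ne0$.* On a small ball we have $|\nabla_zf_1|\ge c_0>0$. Put
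$$h_1=f_1-f_1(0)-\kappa'c_0|V|^2/4,\qquad h_i=f_i-f_i(0)\quad(i\ne1).$$
By lemma 5.2, these functions satisfy the hypothesis of lemma 4.3. So at some boundary point $f_1$ has increased and no return in $I$ has decreased. Apply the induction hypothesis to $I\setminus\{1\}$ there, in a neighborhood small enough to keep the gain in $f_1$.

*Case 2: $\nabla_zf_i=0$ for all $i\in I$.* Distinct exponentials are linearly independent, so $U_s\equiv0$ only if $A(s,\cdot)=0$. Otherwise
$$U_s=\operatorname{Re}(a_s\zeta_s^{j_s})+O(|\zeta_s|^{j_s+1}),\qquad a_s\ne0.$$
Since $f_i$ is suboptimal, some state has $w_{is}>0$ and $U_s\not\equiv0$. Let $S_i$ be the set of such states of least order $j_s$, and call that order $j(i)$. In the present case $j(i)\ge2$.

Let $W_{is}=w_{is}(0)$ for $s\in S_i$, and $W_{is}=0$ for the other states of $\bigcup_iS_i$. Define the complex polynomials
$$P_i(y)=\sum_sW_{is}a_sL_s(y)^{j_s}.$$
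By (5.2), a move by $ty$ changes $f_i$ by $t^{j(i)}\operatorname{Re}P_i(y)+O(t^{j(i)+1})$. It suffices to find $y$ with every $\operatorname{Re}P_i(y)>0$.

The map $P=(P_i)_{i\in I}$ takes values in the complex column space of $W$. We claim that its image is dense in that space. Choose $y_0$ at which $DP$ has maximal rank and every $L_s(y_0)\ne0$. Let $\lambda\in\mathbb C^I$ annihilate the image of $DP(y_0)$, and let $T$ be the support of $\lambda^\top W$.

Suppose that $T$ is nonempty. The gradient of $\lambda^\top P$ at $y_0$ is zero, and it is a combination of the forms $L_s$, $s\in T$, with nonzero coefficients. Hence $|T|>3k$. The Hessian at $y_0$ is $M(b)$ for some $b$ with support $T$, so its rank is at least $2k$. On the other hand, $P$ factors near $y_0$ through a submersion onto a space of dimension at most $k$. So the Hessian of $\lambda^\top P$ at a critical point has rank at most $k$, a contradiction.

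Thus $\lambda^\top W=0$, and $DP(y_0)$ maps onto the column space. A complex polynomial map whose derivative is somewhere onto has dense image, by Chevalley's theorem. This proves the claim. The column space contains $W\mathbf 1$, whose entries are all positive, so the required $y$ exists. This completes the induction.

Finally, the set on which all the suboptimal returns are larger is semianalytic, and our point lies in its closure. The curve selection lemma [16] gives an analytic curve that starts at the point and then lies in the set. Each of these returns is analytic along the curve, so it is strictly increasing on an initial interval. □

### 5.3. Reaching the optimum.

Theorem 5.3 always supplies a small gain, but small gains need not add up to optimality. The offset supplies the long moves.

Consider finite words $w$ whose letters are state-action pairs. Give each nonempty word a bounded open interval $I_w$ and a closed subinterval $I_w'$ of positive length, and put $I'_\emptyset=\mathbb R$. Choose them so that the one-letter extensions of $w$ have disjoint intervals inside $I'_w$.

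Let $\chi_w$ be smooth, zero outside $I_w$, one on $I_w'$, and strictly monotone on the two remaining pieces. Let $\chi$ be smooth, zero on $(-\infty,0]$, one on $[1,\infty)$, and strictly increasing in between. Define
$$o(b,t)=\sum_{w\ne\emptyset}\chi_w(b)\,\chi(t-|w|+1)\,\mathbf 1_{\operatorname{last}(w)},\qquad(b,t)\in\mathbb R^2.$$
The sum is locally finite, so $o$ is smooth.

Call $I'_w\times\{|w|\}$ the *station* of $w$. The offset is constant on each station. Given a pair $e$, we can slide $b$ into $I'_{we}$ and then raise $t$ by one. This reaches the station of $we$, raises the logit of $e$ by one, and changes no other logit.

**Theorem 5.4.** *The family (5.1) is $k$-improvable.*

*Proof.* Call a path of $(b,t)$ a *leg* if the offset is constant on it, or if a single coordinate $o_e$ moves strictly monotonically. Parameterize a leg by $\tau\in[0,1]$ so that the offset is affine in $\tau$. Call it *favorable* if the offset is constant, or if $A(e)\neq0$ at its start and $o_e$ moves in the direction of the sign of $A(e)$.

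Every favorable leg can be made strictly improving. Take the curve $\Gamma$ of theorem 5.3 at its start, and move $(\theta,y)$ along $\Gamma(\epsilon\tau)$ while traversing the leg. If the offset is constant, or the state of $e$ is unreachable from $\mu_i$, then the $i$th return is affected only by $\Gamma$. Otherwise, by (2.2) and lemma 4.1(c), its derivative in $\tau$ at $\epsilon=0$ is positive on all of $[0,1]$. This persists for small $\epsilon$, and so does the sign of $A(e)$.

We first reach a station. Let $w$ be the longest word with a nonzero term in $o(b,t)$, or the empty word if there is none. If $w$ is empty, moving $t$ to zero is a constant leg that ends at a station. Otherwise we lower $t$ to $|w|$ if necessary, which is a constant leg, and obtain $|w|-1<t\le|w|$. Let $e$ be the last letter of $w$. There are two routes:

- Lowering $t$ to $|w|-1$ lowers only $o_e$, and ends at a station.
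- Raising $t$ to $|w|$ and then sliding $b$ into $I'_w$ can only raise $o_e$, and ends at a station.

Consider $A(e)$ along the curve $\Gamma$ from the current point. If it is not identically zero, follow $\Gamma$ to a point where $A(e)\ne0$, and take the favorable route. If it is identically zero, then by lemma 4.1(c) the returns along $\Gamma$ do not depend on $o_e$. In that case take the first route while following $\Gamma$.

From each station, choose a pair $e$ of largest advantage and move to the next station through $e$. For small $\epsilon$ both legs are favorable. In round $l$, also take $\epsilon$ so small that the motion of $(\theta,y)$ changes the logits by at most $2^{-l}$. Lemma 4.2 then gives $J\to J^*$ along the whole path. □

## 6. What about Analytic Families?

The family above has flat pieces, and its improvement may appear only at high order. We now remove both features, at the cost of a dependence on $m$. Put $K=k+2$. Take $F$ from lemma 4.4 with $N=nm$ and $r=2K$, and use the logits $x=\delta F(\theta)$.

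**Lemma 6.1.** *For each $\beta>0$ there are $a,C>0$ such that the following holds for all small enough $\delta$, uniformly in $\theta$. Let at most $K$ functions $f_i$ of the logits satisfy the inequality of lemma 4.1(b), with gradients $g_i\ne0$ at $\delta F(\theta)$. Suppose that $g_i\cdot u\ge\beta|g_i|$ for all $i$ and some $|u|\le1$. Then there is a smooth curve from $\theta$ on which the logits move by at most $C\delta$, and each $f_i$ has zero initial derivative, positive second derivative, and total gain at least $a\delta|g_i|$.*

*Proof.* Work in the chart at $\theta$. Put $c_i=g_i/|g_i|$ and $H_i(v)=c_i\cdot D^2F(0)(v,v)$. Restrict to the subspace on which every $c_i\cdot DF(0)v=0$, which has codimension at most $K$.

For positive weights we have $|\sum\lambda_ic_i|\ge\beta\sum\lambda_i$. So by lemma 4.4(b), the functions $H_i(v)-\kappa\beta|v|^2/2$ satisfy the hypothesis of lemma 4.3 on this subspace. We obtain a unit vector $v$ in it with every $H_i(v)\ge\kappa\beta/2$.

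Let $\psi_i(t)=f_i(\delta F(tv))$. Then $\psi_i'(0)=0$. The chain rule, lemma 4.4(a) and (4.1) give
$$\psi_i''(t)\ge\delta|g_i|\,(\kappa\beta/2-Ct-C\delta).$$
For small $\delta$, this is at least $\delta|g_i|\kappa\beta/4$ on an interval of fixed length. □

**Theorem 6.2.** *For small enough $\delta$, the logits $\delta F(\theta)$ define a real-analytic $k$-improvable family with $2\lceil\sqrt{nm}\rceil+8k+16$ parameters. Improvement in it is visible at order two.*

*Proof.* We keep the logits $x$ close to a table-lookup sequence $\bar x$, which starts at the same point and follows the first rule of lemma 4.2. Put $e=x-\bar x$ and $\beta_0=1/(2\sqrt{nm})$. Take $a,C$ from lemma 6.1 with $\beta=\beta_0/8$. We maintain
$$|e|\le(C^2/a+C)\delta.\tag{6.1}$$

Let $u$ be the indicator of the positive advantages at $\bar x$, scaled to unit length. The entries of a gradient (2.2) sum to zero, so $\nabla f_i\cdot u\ge\beta_0|\nabla f_i|$ at $\bar x$. For small $\delta$, (4.1) and (6.1) give the same inequality at $x$, with $\beta_0/2$ in place of $\beta_0$.

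Let $e_\perp$ be the part of $e$ orthogonal to $u$, and let $\hat e=e_\perp/|e_\perp|$. Apply lemma 6.1 to the nonconstant returns and the two linear functions with gradients $u$ and $-\hat e$. If $e_\perp=0$, set $\hat e=0$ and omit the last function. The direction $(u-\beta_0\hat e/4)/2$ meets the hypothesis. We obtain a curve that strictly increases these returns, and whose displacement $\Delta$ of the logits satisfies
$$|\Delta|\le C\delta,\qquad u\cdot\Delta\ge a\delta,\qquad e_\perp\cdot\Delta\le-a\delta|e_\perp|.$$

Advance $\bar x$ by $\lambda u$, where $\lambda=\frac32u\cdot\Delta$ if $e\cdot u\ge0$ and $\lambda=\frac12u\cdot\Delta$ otherwise. Then $|\Delta-\lambda u|\le C\delta$, and
$$e\cdot(\Delta-\lambda u)=e_\perp\cdot\Delta-\tfrac12|e\cdot u|\,(u\cdot\Delta)\le-\tfrac12a\delta|e|.$$
The new error $e'$ therefore satisfies $|e'|^2\le|e|^2-a\delta|e|+C^2\delta^2$. It does not grow when $|e|\ge C^2\delta/a$, and otherwise it grows by at most $C\delta$. This preserves (6.1).

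Since $\lambda\ge a\delta/2$ in every round, lemma 4.2 applies to the concatenation of these curves. □

**Corollary 6.3.** *Let $1\le k\le n$. The least number of parameters of a $k$-improvable family is $\Theta(\sqrt{nm}+k)$ if improvement must be visible at order two, and exactly $n(m-1)$ if it must be visible at order one.*

*Proof.* The lower bounds are theorems 3.1(b) and 3.2. The first upper bound is theorem 6.2. For the second, use table lookup modulo a constant at each state, with steps of a fixed small length in the direction $u$ above. These steps are strictly improving by (4.1), and lemma 4.2 applies. □

## 7. When is Non-Parametric Approximation Needed?

The claim of [1] is right under that paper's first-order test for improvement, if one family must serve every MDP. A number of parameters proportional to $n$ is also needed if every start state must improve at once. For the two returns $\eta$ and $\omega$, however, $O(\sqrt n)$ parameters leave a path to optimality on which neither ever falls and each rises while it is suboptimal.

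Three limits should be kept in mind. First, our paths use exact advantages, and we do not bound the samples or the numerical precision needed to follow them. Second, strictness matters for smooth families: the two-parameter offset alone gives nondecreasing paths, but they cross regions with no signal at all. Theorem 3.1 shows that analytic families have no such shortcut. Third, for analytic families with no restriction on the order of improvement, our bounds are $\Omega(\sqrt n+k)$ and $O(\sqrt{nm}+k)$. These match for bounded $m$, and we leave the general case open.

## 8. Appendix

### 8.1. The saddle map.

Let $B$ be the unit ball of $\mathbb C^p$ and $G$ its group of biholomorphisms. We use two published facts.

- $G$ contains a torsion-free cocompact arithmetic lattice $\Gamma$ such that $B/\Gamma$ has positive first Betti number [17].
- The commensurator of such a lattice is dense in $G$ [18]. It consists of the $g$ for which $\Gamma\cap g^{-1}\Gamma g$ has finite index in both groups.

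*Proof of lemma 4.4.* Take $p=\lceil\sqrt N\rceil+2r$. Since $B$ is analytically diffeomorphic to $\mathbb R^{2p}$, it suffices to construct $F$ on $B$.

As the chart at $\theta$, use an element $g_\theta\in G$ with $g_\theta(0)=\theta$, chosen smoothly in $\theta$. Any other such element differs from it by a unitary map. For holomorphic $\phi$, let $H_\theta\phi$ be the complex Hessian of $\phi\circ g_\theta$ at $0$.

The quotient $B/\Gamma$ is compact Kähler, so by Hodge theory it carries a nonzero closed holomorphic one-form. Integrating this form gives a nonconstant holomorphic $\phi$ on $B$ whose differential is $\Gamma$-invariant.

Consider the closed span of the constants and all $\phi\circ g$, $g\in G$. By averaging over scalar rotations, it contains the homogeneous parts of its elements. Some element has a nonzero linear part, so by unitary invariance the span contains every linear function. It then contains $(v_1+\frac12)/(1+\frac12v_1)$, a coordinate of an automorphism, and hence $v_1^2$. Therefore it contains every quadratic form.

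It follows that at each $\theta$ the matrices $H_\theta(\phi\circ g)$ span all complex symmetric matrices. By density, we may restrict $g$ to the commensurator. By compactness, finitely many such $g$ suffice on a compact set whose $\Gamma$-translates cover $B$. The differentials of these finitely many functions are invariant under a normal subgroup $\Gamma'$ of finite index in $\Gamma$.

Let $\mathcal H$ be the space of holomorphic functions on $B$ that vanish at $0$ and have $\Gamma'$-invariant differential. It is finite-dimensional because $B/\Gamma'$ is compact. Up to constants it is preserved by $\Gamma$, because $\Gamma'$ is normal. So $H_\theta$ maps $\mathcal H$ onto the symmetric matrices for every $\theta\in B$.

Let $\Phi:\mathbb R^N\to\mathcal H$ be real-linear. If $H_\theta(\Phi c)$ has rank less than $r$ for a unit vector $c$, then
$$H_\theta(\Phi c)=YY^\top\quad\text{for some }Y\in\mathbb C^{p\times(r-1)}.$$
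These are $p(p+1)$ real equations, and their derivative in $\Phi$ is onto. The variables $(\theta,c,Y)$ have total real dimension $2pr+N-1<p(p+1)$. So the solutions form a manifold of smaller dimension than the space of maps $\Phi$, and almost every $\Phi$ admits no solution.

Fix such a $\Phi$, and define $F$ by $c\cdot F=\operatorname{Re}(\Phi c)$. At the center of the chart, the real Hessian of $c\cdot F$ has eigenvalues $\pm\sigma_j(H_\theta(\Phi c))$. The $r$th singular value is positive, continuous and $\Gamma'$-invariant, so it is bounded below over all $\theta$ and all unit $c$. Likewise, the first three derivatives of $F\circ g_\theta$ on $|v|\le1/2$ are bounded uniformly in $\theta$. The bound on the third derivative extends the lower bound on the Hessian to a ball of fixed radius. Rescaling the charts completes the proof. □

### 8.2. The linear forms.

*Proof of lemma 5.1.* Write $L_s=(X_s,Y_s)$ with $X_s,Y_s\in\mathbb C^q$. Take the $X_s$ to be Vandermonde vectors, so that any $q$ or fewer are independent. The matrix $M(b)$ contains the block $\sum_sb_sX_sY_s^\top$, and we choose $Y$ generically.

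Let $b$ have support $T$, of size $t$. If $t<2k$, the block has rank $t$ for generic $Y$. Suppose that $t\ge2k$, and put $t'=\min\{t,q\}$. As $Y$ varies, the block ranges linearly over a full space of $t'\times q$ matrices. Those of rank less than $2k$ have complex codimension
$$(t'-2k+1)(q-2k+1)>t.$$
For $t\le q$, this inequality follows from $q-2k+1>2k$. For $t>q$, the left side exceeds $n$. Since $b$ has only $t$ degrees of freedom, a generic $Y$ avoids low rank for every $b$ with support $T$. There are finitely many supports, so the rank bound follows.

Suppose that the singular value bound fails. Then there is a sequence with $|b|_{(3k)}=1$ and $\sigma_k(M(b))\to0$. Pass to a subsequence and relabel, so that $|b_1|\ge|b_2|\ge\cdots$ and the ratios $|b_{t+1}|/|b_t|$ converge for $t<3k$.

Suppose first that one of these ratios, with $k<t<3k$, tends to zero. The first $t$ forms are independent, so their contribution to $M(b)$ has $t$th singular value at least a constant times $|b_t|\ge1$. The other terms are $o(|b_t|)$. This contradicts $\sigma_k(M(b))\to0$.

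Otherwise $|b_{k+1}|$ is bounded. Let $b'$ be $b$ with its first $k$ entries set to zero. Along a subsequence, $b'$ converges to a vector with at least $2k$ nonzero entries, so $\sigma_{2k}(M(b'))$ is bounded below. Since $M(b)-M(b')$ has rank at most $k$, we have $\sigma_k(M(b))\ge\sigma_{2k}(M(b'))$, again a contradiction. □
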